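\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\gap}{\operatorname{gap}}

\title{The price of safe exploration with stationary policies\\ in constrained Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
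\maketitle

\begin{abstract}
We study discounted constrained Markov decision processes (CMDPs) in which every policy run during learning must be stationary and feasible. Ni and Kamgarpour solved this problem with $\tO(\varepsilon^{-6})$ samples under a Fisher non-degeneracy condition and a constraint qualification. They asked for lower bounds, and for guarantees beyond Fisher non-degenerate policies. We provide both. First, safety can have a superexponential price. There are CMDPs with effective horizon $\Theta(L)$ that satisfy all of their assumptions and are solved by one unsafe trajectory, yet any safe learner that runs Markov policies needs $L^{\Omega(L)}$ trajectories. The obstacle is a disconnected feasible set. Second, accurate value approximation removes this obstacle. If the score functions of the policy class represent the advantages of all stationary policies, then $\tO(d^4(1-\gamma)^{-8}\nu^{-2}\varepsilon^{-2})$ trajectories from $\tO(d)$ feasible policies suffice. Here $d$ is the number of parameters and $\nu$ is the margin of the initial policy. This needs no simulator, coverage condition, Fisher non-degeneracy or constraint qualification, and the number of constraints enters logarithmically. The result covers every linearly $q^\pi$-realizable discounted CMDP with a known strictly feasible policy. The algorithm is sample-efficient; we make no claim about its running time.
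\end{abstract}

\section{Introduction}
A constrained Markov decision process (CMDP) asks for the policy of largest expected return among those whose expected utilities are nonnegative \cite{altman}. When the policy is tuned on a real system, the constraints must also hold for each policy tried along the way. This requirement is known as \emph{safe exploration}. We ask how many samples it costs when the state space is too large to enumerate.

For small or linear models the cost is polynomial. Methods that are optimistic about the reward and pessimistic about the constraints have square-root regret and no violations in tabular episodic CMDPs \cite{liu,bura}. The same holds in episodic CMDPs with a linear transition kernel \cite{kitamura}. These results depend on the structure of the transition model.

Policy gradient methods make assumptions on the policy class instead. Many of them control the constraints only on average or at the last iterate \cite{xu,mondal}. Ni and Kamgarpour \cite{ni} proved that the log barrier method of \cite{usmanova} keeps all iterates feasible and reaches the global optimum, up to an approximation error, with $\tO(\varepsilon^{-6})$ samples. The approach has since been carried over to human feedback \cite{chen}. The bound of \cite{ni} is exponential in the number of constraints. It requires an extended Mangasarian--Fromovitz constraint qualification (MFCQ) and a lower bound on the nonzero eigenvalues of the Fisher matrix.

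The last condition is restrictive. As shown in \cite{ni}, softmax, log-linear and neural softmax policies violate it as they become deterministic. Naskar et al.\ \cite{naskar} showed that Fisher non-degeneracy and zero transfer error, imposed on the whole parameter space, force the objective to be constant. Their replacement still assumes a well-conditioned regression matrix.

Without conditioning assumptions, a learner has to explore. Tran et al.\ \cite{tran} combine exploration with last-iterate guarantees, but earlier iterates may be infeasible. A standard model that assumes no structure of the transition kernel is linear $q^\pi$-realizability, in which all action-value functions are linear in known features. Tian, Yang and Szepesv\'ari \cite{tian} solve discounted CMDPs in this model with $\tO(\varepsilon^{-3})$ simulator queries and return a mixture of policies. Weisz, Gy\"orgy and Szepesv\'ari \cite{weisz} remove the simulator in finite-horizon problems without constraints. Neither method explores safely. Table~\ref{tab} collects these results.

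\begin{table}[t]
\centering
\caption{Dependence on the accuracy $\varepsilon$ at zero approximation error. A dagger marks rates converted from regret bounds.}\label{tab}
\resizebox{\textwidth}{!}{\begin{tabular}{llllll}
\toprule
Assumptions & Reference & Horizon & Samples & Constraint guarantee & Simulator\\
\midrule
Tabular & \cite{liu,bura} & Finite & $\tO(\varepsilon^{-2})^\dagger$ & Safe exploration & No\\
Linear transitions & \cite{kitamura} & Finite & $\tO(\varepsilon^{-2})^\dagger$ & Safe exploration & No\\
Fisher non-degenerate & \cite{mondal} & Discounted & $\tO(\varepsilon^{-4})$ & $\varepsilon$ violation at last iterate & Yes\\
Relaxed Fisher non-degenerate, MFCQ & \cite{ni} & Discounted & $\tO(\varepsilon^{-6})$ & Safe exploration & No\\
$q^\pi$-realizable & \cite{weisz} & Finite & $\tO(\varepsilon^{-2})$ & No constraints & No\\
$q^\pi$-realizable & \cite{tian} & Discounted & $\tO(\varepsilon^{-3})$ & Output mixture feasible & Yes\\
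$q^\pi$-realizable & \textbf{This paper} & Discounted & $\tO(\varepsilon^{-2})$ & \textbf{Safe exploration} & No\\
\bottomrule
\end{tabular}}
\end{table}

It matters that the policies in \cite{ni} are stationary. A learner that can toss a coin before each trajectory and remember the outcome may try any policy with small probability, and run a safe one otherwise. In a known model, such a mixture can be replaced by a stationary policy with the same values \cite{altman}. The replacement uses ratios of occupancy measures, which a learner in a large state space does not have. We show that this difficulty is real, and that accurate value approximation removes it.

\subsection{Contributions}
\begin{itemize}
\item We give what is, to our knowledge, the first exponential separation between safe and unsafe learning with Markov policies in CMDPs that have a constant safety margin (Theorem~\ref{lower}). It holds even though the policy class has three parameters, satisfies relaxed Fisher non-degeneracy and contains an optimal policy.
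\item We give a simulator-free algorithm that runs only $\tO(d)$ policies, all stationary and feasible, and uses $\tO(\varepsilon^{-2})$ samples (Theorem~\ref{main}). It applies to linearly $q^\pi$-realizable CMDPs (Corollary~\ref{qpi}). For discounted problems in this model, we know of no earlier simulator-free polynomial bound even without constraints.
\item The upper bound rests on two structural results. A single observable $d$-dimensional statistic of a policy determines everything that policy evaluation needs from its state distribution (Proposition~\ref{structure}). A small transfer error forces the feasible set to connect the initial policy to a near-optimal one (Lemma~\ref{path}).
\end{itemize}

\subsection{Notations}
We write $[m]=\{1,\dots,m\}$ and $D=1/(1-\gamma)$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_S^2=x^\top Sx$. The first coordinate vector of $\R^{1+d}$ is $e_0$. For a function $h$ on state-action pairs, we set $h(s,\pi)=\sum_a\pi(a|s)h(s,a)$, and we write $\theta$ in place of $\pi_\theta$ in arguments and superscripts. The symbol $\tO$ hides factors that are polylogarithmic in the problem parameters and the batch size.

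\section{Problem formulation}
A CMDP has a measurable state space, a finite action set $\A$, a transition kernel $P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. The reward $r_0$ takes values in $[0,1]$, and the utilities $r_1,\dots,r_m$ take values in $[-1,1]$. For a stationary policy $\pi$, let
\[
V_i^\pi(s)=\E_\pi\Big[\sum_{t\ge0}\gamma^tr_i(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad Q_i^\pi=r_i+\gamma PV_i^\pi,\qquad A_i^\pi=Q_i^\pi-V_i^\pi .
\]
We write $V_i^\pi(\rho)$ for the mean under $\rho$, and $d^\pi$ for the normalized discounted occupancy measure. We will use the performance difference lemma \cite{kakade}:
\begin{equation}\label{pdl}
V_i^{\pi'}(\rho)-V_i^{\pi}(\rho)=D\,\E_{d^{\pi'}}[A_i^\pi].
\end{equation}

A policy is \emph{feasible} if $V_i^\pi(\rho)\ge0$ for all $i\in[m]$. Let $\pi^*$ be a stationary policy that maximizes $V_0^\pi(\rho)$ among feasible policies. Our upper bounds use only its feasibility, so any other feasible stationary policy may serve as the comparator. For a class $\{\pi_\theta:\theta\in\R^d\}$ of stationary policies, put
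\[
\gap(\theta)=V_0^{\pi^*}(\rho)-V_0^\theta(\rho)\le D .
\]
The learner knows the class but not $P$, $\rho$ or the $r_i$. It can run a policy from $s_0\sim\rho$ and observe the states, actions, rewards and utilities.

\begin{definition}[Safe exploration \cite{ni}]\label{safedef}
A learner explores safely if every policy that it runs or returns is feasible.
\end{definition}

\begin{assumption}[Safe start]\label{slater}
The learner is given $\theta_0$, $\nu>0$ and $\Lambda\ge1$ such that $V_i^{\theta_0}(\rho)\ge\nu$ for all $i\in[m]$, and $\E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))\le\Lambda$.
\end{assumption}
The second condition holds whenever $\pi_{\theta_0}(a|s)\ge e^{-\Lambda}$ everywhere.

\section{Certified policy search approach}
We maintain a confidence interval for the values of every policy in a large parameter ball, and run only policies that these intervals certify as feasible. This section constructs the intervals and states the algorithm.

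\subsection{Estimating all policies from a few}
\begin{assumption}\label{smooth}
The function $\log\pi_\theta(a|s)$ is twice continuously differentiable in $\theta$. Its gradient has norm at most $M_g\ge1$ and its Hessian has norm at most $M_h$, for all $\theta,s,a$.
\end{assumption}

Let $\psi(s,a)=\nabla\log\pi_{\theta_0}(a|s)$ be the score of the initial policy.

\begin{assumption}[Uniform transfer error]\label{transfer}
There are known $W\ge1$ and $b\in[0,1]$ such that the following holds for each $i\in\{0,\dots,m\}$.
\begin{enumerate}
\item[(a)] For every $\theta$, some $w$ with $\|w\|\le W$ satisfies $|A_i^\theta(s,a)-\langle w,\nabla\log\pi_\theta(a|s)\rangle|\le b$ for all $s,a$.
\item[(b)] For every stationary policy $\pi$, some $w_i^\pi$ with $\|w_i^\pi\|\le W$ satisfies $|Q_i^\pi(s,a)-Q_i^\pi(s,\theta_0)-\langle w_i^\pi,\psi(s,a)\rangle|\le b$ for all $s,a$.
\end{enumerate}
\end{assumption}

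\begin{remark}
The constant $b$ plays the role of $\sqrt{\varepsilon_{bias}}$ in \cite{ni}. Assumption~\ref{transfer} asks for more than the transfer error assumption of \cite{ni}: the error is uniform, and part (b) includes policies outside the class. In exchange, we assume nothing about Fisher matrices or constraint gradients. For log-linear policies, both parts follow from linear $q^\pi$-realizability (Corollary~\ref{qpi}). In particular, $b=0$ for tabular softmax policies and for log-linear policies in linear CMDPs.
\end{remark}

Think of $\vartheta$ as a policy that was run, and of $\theta$ as a policy to be evaluated. Define $\Psi(\vartheta,\theta)=\E_\vartheta\sum_{t\ge0}\gamma^t\psi(s_t,\theta)$ and the following vectors in $\R^{1+d}$:
\[
x(\vartheta)=\big(1,\Psi(\vartheta,\vartheta)\big),\qquad
z(\vartheta,\theta)=\big(1,\Psi(\vartheta,\vartheta)-\Psi(\vartheta,\theta)\big),\qquad
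u_i^\theta=\big(V_i^\theta(\rho),w_i^{\pi_\theta}\big).
\]
The first two can be estimated from trajectories of $\vartheta$. For $w\in\R^d$, let $\|w\|_\psi=\sup_{s,a}|\langle w,\psi(s,a)\rangle|$. For a vector in $\R^{1+d}$, this seminorm is applied to the last $d$ coordinates.

\begin{proposition}\label{structure}
Let Assumptions~\ref{smooth} and \ref{transfer}(b) hold, and fix $i$ and $\theta$.
\begin{enumerate}
\item For every $\vartheta$, we have $|V_i^\vartheta(\rho)-\langle u_i^\theta,z(\vartheta,\theta)\rangle|\le2Db$. Moreover, $\|u_i^\theta\|_\psi\le3D$.
\item For every $\theta'$ and every integer $J\ge1$, there is a vector $v$ with $\|v\|\le30JD^2W$ and $\|v\|_\psi\le35JD^2$ such that
\[
\big|\langle u_i^\theta,z(\vartheta,\theta')\rangle-\langle v,x(\vartheta)\rangle\big|\le25JD^3b+2^{1-J}D^2\qquad\text{for every }\vartheta .
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{pstructure} contains the proof. By part 1, $V_i^\theta(\rho)$ is the intercept of a linear regression with one data point for each policy that has been run. The regressors depend nonlinearly on $\theta$, so this alone does not bound the number of policies needed.

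Part 2 supplies the bound. Suppose that a new policy $\vartheta$ satisfies $x(\vartheta)\approx\sum_jc_jx(\theta_j)$ for earlier policies $\theta_j$. Then $z(\vartheta,\theta')-\sum_jc_jz(\theta_j,\theta')$ is nearly orthogonal to \emph{every} $u_i^\theta$. This vector can therefore be added to all the regressions at once, with response zero. The idea of learning which directions to ignore is due to \cite{weisz}, and part 2 is a discounted counterpart of their admissible-realizability lemma. Their proof changes a policy at a single stage, which a stationary policy cannot do when states recur. We perturb value functions instead.

We now turn this into an estimator. In round $k$ we run $\pi_{\theta_k}$ for $n$ trajectories of length $H$. Let $y_{k,i}$ be the empirical mean of $\sum_{t<H}\gamma^tr_i(s_t,a_t)$, and let $\hat\Psi_k(\theta)$ be that of $\sum_{t<H}\gamma^t\psi(s_t,\theta)$. Set
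\[
x_k=\big(1,\hat\Psi_k(\theta_k)\big),\qquad z_k(\theta)=\big(1,\hat\Psi_k(\theta_k)-\hat\Psi_k(\theta)\big),\qquad\text{so that }z_k(\theta_k)=e_0 .
\]
The learner keeps a set $\I$ of rounds and a list $\Q$ of vectors. They define the matrices
\[
X=\lambda I+\sum_{j\in\I}x_jx_j^\top,\qquad N=\lambda I+\sum_{q\in\Q}qq^\top,\qquad \Sigma(\theta)=N+\sum_{j\in\I}z_j(\theta)z_j(\theta)^\top .
\]
The value estimates and their common width are
\begin{equation}\label{est}
\hat V_i(\theta)=e_0^\top\Sigma(\theta)^{-1}\sum_{j\in\I}y_{j,i}\,z_j(\theta),\qquad \omega(\theta)=\beta\,\|e_0\|_{\Sigma(\theta)^{-1}} .
\end{equation}
Both are continuous in $\theta$.

\subsection{Choosing the next policy}
Let $\B$ be the closed ball of radius $R$ around $\theta_0$. The certified set is the compact set
\[
\hat\Theta=\{\theta_0\}\cup\Big\{\theta\in\B:\ \min_{i\in[m]}\hat V_i(\theta)\ge\omega(\theta)\Big\}.
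\]
Within it we maximize the estimated reward plus a bonus that is inflated by a factor of order $D/\nu$, as in \cite{liu,kitamura}. For a batch size $n\ge2$ and a confidence level $\delta\in(0,1)$, the constants are
\begin{gather*}
H=\lceil D\ln n\rceil,\quad J=\lceil\log_2n\rceil,\quad \lambda=\frac1{nW^2},\quad R=8DW\Lambda\sqrt n,\quad G=3M_gD,\\
K_1=\Big\lceil2(d+1)\log_2\frac{2G^2}{\lambda}\Big\rceil,\quad K_2=\Big\lceil2(d+1)\log_2\frac{8K_1G^2}{\lambda}\Big\rceil,\quad K=K_1+K_2,\\
\iota=d\ln(5+10RM_g\sqrt n)+\ln\frac{2(m+2)K}{\delta},\quad \zeta=25JD^3\Big(10\sqrt{\iota/n}+b\Big),\quad \beta=2K\zeta .
\end{gather*}
Note that $K=\tO(d)$ and $\iota=\tO(d)$.

\begin{algorithm}[h]
\caption{Certified policy search}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\theta_0,\nu,\Lambda,M_g,W,b,n,\delta$. Start with $\I$ and $\Q$ empty.
\For{$k=0,1,\dots$}
\State Run $\pi_{\theta_k}$ for $n$ trajectories of length $H$, and form $y_{k,i}$, $x_k$ and $z_k(\cdot)$.
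\If{$\|x_k\|_{X^{-1}}>1$}
\State Add $k$ to $\I$.
\Else
\State Add $q_k=e_0-\sum_{j\in\I}c_j\,z_j(\theta_k)$ to $\Q$, where $c_j=x_j^\top X^{-1}x_k$.
\EndIf
\State Update \eqref{est} and choose $\theta_{k+1}\in\arg\max_{\theta\in\hat\Theta}\ \hat V_0(\theta)+\frac{3D}{\nu}\,\omega(\theta)$.\label{line}
\State If $\omega(\theta_{k+1})\le2\beta$, stop and return $\theta_{\rm out}=\theta_{k+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line} uses no samples. It is a nonconvex problem, and we do not know how to solve it in polynomial time. Informally, the guarantee is as follows.

\begin{theorem}[Informal version of Theorem~\ref{main}]
With high probability, Algorithm~\ref{alg} explores safely and returns an $(\varepsilon+\tO(b))$-optimal policy after $\tO(\varepsilon^{-2})$ samples. Here the omitted factors are polynomial in $d$, $D$, $\Lambda$ and $1/\nu$.
\end{theorem}

\section{Technical analysis of certified policy search}
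Section~\ref{safety} shows that the algorithm stops and that its intervals are valid. Section~\ref{convergence} shows that the certified set cannot stop growing before it contains a near-optimal policy.

\subsection{Safe exploration}\label{safety}
\begin{lemma}\label{count}
Let Assumption~\ref{smooth} hold. In every run, $|\I|\le K_1$ and $|\Q|\le K_2$. Hence Algorithm~\ref{alg} stops after at most $K$ rounds.
\end{lemma}
The proof, in Appendix~\ref{pcount}, shows that each round doubles $\det X$ or $\det N$. Neither matrix depends on the policy being evaluated.

\begin{proposition}\label{conf}
Let Assumptions~\ref{slater}, \ref{smooth} and \ref{transfer}(b) hold. With probability at least $1-\delta$, after every round,
\begin{equation}\label{band}
|\hat V_i(\theta)-V_i^\theta(\rho)|\le\omega(\theta)\qquad\text{for all }\theta\in\B\text{ and }i\in\{0,\dots,m\}.
\end{equation}
On this event, Algorithm~\ref{alg} explores safely.
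\end{proposition}
We prove this in Appendix~\ref{pconf}. Unlike the safety guarantee of \cite{ni}, it needs no constraint qualification, but it does rely on $b$ being a valid error bound.

\subsection{Convergence and sample complexity}\label{convergence}
Methods that enlarge a certified set, such as \cite{sui}, compete only with the region that can be reached from their starting point. The next lemma shows that this region contains a near-optimal policy.

\begin{lemma}[A feasible path]\label{path}
Let Assumptions~\ref{slater}, \ref{smooth} and \ref{transfer}(a) hold. Let $\tau>0$ satisfy $\tau\ge4Db\sqrt\Lambda$. Then there is a continuous path from $\theta_0$ to a point with $\gap\le\tau$, on which
\begin{equation}\label{cone}
\|\theta-\theta_0\|\le\frac{8DW\Lambda}{\tau}\qquad\text{and}\qquad\min_{i\in[m]}V_i^\theta(\rho)\ \ge\ \frac{\nu}{D}\gap(\theta)-4\tau .
\end{equation}
\end{lemma}
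The proof is given in Appendix~\ref{ppath}. It traces an exact natural gradient method with the switching rule of \cite{xu} and the potential of \cite{agarwal}. The learner never has to find this path. Connectedness of superlevel sets was previously shown for tabular and overparameterized neural policies in \cite{zeng}.

By \eqref{cone}, a suboptimal policy on the path has a safety margin proportional to its gap. If the path leaves the certified set at such a policy, the interval there must be wide. The bonus in line~\ref{line} then prevents the algorithm from stopping at a poor policy. This gives our main upper bound.

\begin{theorem}\label{main}
Let Assumptions~\ref{slater}, \ref{smooth} and \ref{transfer} hold. Algorithm~\ref{alg} runs at most $K=\tO(d)$ policies. With probability at least $1-\delta$:
\begin{enumerate}
\item all of these policies, and the output, are feasible;
\item the output satisfies
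\[
\gap(\theta_{\rm out})\le\frac{4D}{\nu}\Big(2\beta+\frac1{\sqrt n}+4Db\sqrt\Lambda\Big)
=\tO\Big(\frac{d^{3/2}D^4}{\nu\sqrt n}+\frac{dD^4+D^2\sqrt\Lambda}{\nu}\,b\Big).
\]
\end{enumerate}
In particular, the terms that do not involve $b$ are at most $\varepsilon$ after a total of
\[
nK=\tO\Big(\frac{d^4}{(1-\gamma)^8\,\nu^2\,\varepsilon^2}\Big)
\]
trajectories, each of length $\tO(1/(1-\gamma))$.
\end{theorem}
The proof is in Appendix~\ref{pmain}. The quantities $m$, $W$, $M_g$ and $\Lambda$ enter the sample size only through logarithms. The rate $\varepsilon^{-2}$ cannot be improved, since it is already needed to choose between two coins. The next corollary needs no policy class as input.

\begin{corollary}[Linear $q^\pi$-realizability]\label{qpi}
Let $\phi(s,a)\in\R^d$ be known features with $\|\phi\|\le1$. Suppose that for every $i$ and every stationary $\pi$, some $w$ with $\|w\|\le W$ satisfies $\|Q_i^\pi-\langle w,\phi\rangle\|_\infty\le b/2$. Suppose that a stationary policy with all utilities at least $\nu$ is known. Then, with probability at least $1-\delta$, a stationary policy with gap at most $\varepsilon+\tO(dD^4b/\nu)$ can be learned from $\tO(d^4D^8\nu^{-2}\varepsilon^{-2})$ trajectories while exploring safely with stationary policies.
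\end{corollary}
This is also proved in Appendix~\ref{pmain}. Compared with \cite{tian}, it needs a known safe policy, as any safe learner does. In return it removes the simulator, replaces $\varepsilon^{-3}$ by $\varepsilon^{-2}$, returns a single policy, and is feasible throughout. Taking $r_1\equiv1$ gives the unconstrained case, with $\nu=D$.

\section{Lower bound for safe exploration}
We now show that safety can be very expensive when no feasible path exists. Besides smoothness and a safe start, \cite{ni} assumes the following at every feasible $\theta$.
\begin{itemize}
\item \emph{Extended MFCQ.} Along some unit vector, every constraint with $0<V_i^\theta(\rho)\le\nu_{\rm emf}$ has derivative greater than $\ell$.
\item \emph{Relaxed Fisher non-degeneracy.} The nonzero eigenvalues of $\E_{d^\theta}[\nabla\log\pi_\theta\nabla\log\pi_\theta^\top]$ are at least $\mu_F$.
\item \emph{Bounded transfer error.} The least squares fit of each $A_i^\theta$ on $\nabla\log\pi_\theta$ under $d^\theta$ has mean squared error at most $\varepsilon_{bias}$ under $d^{\pi^*}$.
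\end{itemize}
A \emph{Markov} policy may depend on the current state and time, but not on the rest of the current trajectory.

\begin{theorem}\label{lower}
Let $L\ge3$ be an integer, $\gamma=10^{-1/L}$ and $0<\nu\le1/200$. There are a finite family of CMDPs with three actions and four constraints, and a log-linear class with $d=3$, with the following properties.
\begin{enumerate}
\item Every member satisfies Assumptions~\ref{slater} and \ref{smooth} with a common $\theta_0$. It satisfies the three conditions above with
\[
\nu_{\rm emf}=\nu/2,\qquad \ell=\nu/5,\qquad \mu_F=1/(80L),\qquad \varepsilon_{bias}=(400\nu)^2 .
\]
The class contains an optimal policy.
\item One trajectory of a possibly infeasible stationary policy identifies an optimal policy. A feasible mixture of two stationary policies does so within $20$ trajectories in expectation.
\item Consider any learner that runs at most $(4L)^L/10$ trajectories, each under an adaptively chosen Markov policy, and returns a Markov policy. These policies need not belong to the class. On some member of the family, with probability greater than $1/3$, the learner either fails to explore safely or returns a policy whose gap exceeds $D/2$.
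\end{enumerate}
\end{theorem}

Appendix~\ref{plower} gives the proof. The instance has three lanes, and changing lanes causes a crash. The safe policy stays in the middle lane. The other two lanes earn reward, but one of them ends in a crash. A random relabeling of the states, as in lower bounds for agnostic learning \cite{sekhari}, hides the current lane. A Markov policy must therefore commit to a lane or almost never finish it. The state space is exponentially large, as it must be in view of the tabular results.

There is no conflict with the upper bound of \cite{ni}, whose error floor contains the factor $\sqrt{\varepsilon_{bias}}/\ell^m$. On these instances a constant error floor binds every safe learner with Markov policies and a subexponential budget, while an unsafe learner has no floor. The instances satisfy Assumption~\ref{transfer}(a) with $b=200\nu$. So the connectedness given by Lemma~\ref{path} does fail once $b$ reaches a constant multiple of $\nu$.

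\section{Conclusion}
Safe exploration with stationary policies can cost superexponentially more than learning without safety, even for a small, well-conditioned class that contains an optimal policy. When the score functions represent the advantages accurately, the feasible set leads to a near-optimal policy and the cost is polynomial, without Fisher non-degeneracy or a constraint qualification. Two questions remain open. One is whether line~\ref{line} of Algorithm~\ref{alg} can be replaced by a polynomial-time step. The other is whether Assumption~\ref{transfer}(b) can be restricted to the policies of the class.

\appendix
\section{Proofs of the upper bounds}
\subsection{Proof of Proposition~\ref{structure}}\label{pstructure}
We drop the index $i$ and write $u=u_i^\theta$ and $w=w_i^{\pi_\theta}$. For a bounded measurable function $V$ on states, let $Q_V=r+\gamma PV$. We use the following description of the set of value functions (compare \cite{dadashi}).

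\begin{fact}\label{polytope}
If $\min_aQ_V(s,a)\le V(s)\le\max_aQ_V(s,a)$ for all $s$, then $V=V^\pi$ and $Q_V=Q^\pi$ for some stationary policy $\pi$.
\end{fact}
\begin{proof}
At each state, mix a minimizing and a maximizing action so that $V(s)=Q_V(s,\pi)$. This is the Bellman equation of $\pi$, which has a unique bounded solution.
\end{proof}

\paragraph{Part 1.} By Assumption~\ref{transfer}(b), $A^\theta(s,a)$ is within $2b$ of $\langle w,\psi(s,a)-\psi(s,\theta)\rangle$. The first claim now follows from \eqref{pdl}. Since $|Q^\theta|\le D$, we also have $\|w\|_\psi\le2D+b\le3D$.

\paragraph{Part 2.} Let $f(s)=Q^\theta(s,\theta')-Q^\theta(s,\theta_0)$. Then $|f|\le2D$ and $|f(s)-\langle w,\psi(s,\theta')\rangle|\le b$. Hence
\begin{equation}\label{reduce}
\Big|\langle u,z(\vartheta,\theta')\rangle-\langle u,x(\vartheta)\rangle+\E_\vartheta\sum_{t\ge0}\gamma^tf(s_t)\Big|\le Db .
\end{equation}
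It remains to show that the last expectation is nearly linear in $x(\vartheta)$. For $j\in[J]$, put
\[
\varrho_j=2^{1-j}D,\qquad f_j=f\cdot\mathbf 1\{\varrho_j<|f|\le2\varrho_j\}.
\]
Then $|f-\sum_jf_j|\le2^{1-J}D$ and $\sum_j\varrho_j\le2D$. Fix $j$. Let $F_j$ be the value function of $\pi_{\theta_0}$ for the state reward $f_j$, so that
\begin{equation}\label{Fj}
F_j(s)=f_j(s)+\gamma PF_j(s,\theta_0),\qquad\|F_j\|_\infty\le2\varrho_jD .
\end{equation}
Set $\alpha=\varrho_j/(3D)$ and $\eta=1/(12D^2)$. Then $\eta\|F_j\|_\infty\le\alpha/2$. We will write $\eta F_j$ as a difference of two value functions for the original reward $r$.

\emph{Step 1: a value function with slack.} Define
\begin{align*}
\underline TV(s)&=\min\big\{Q_V(s,\theta_0),\ \min_aQ_V(s,a)+\alpha\big\},\\
\overline TV(s)&=\max\big\{Q_V(s,\theta_0),\ \max_aQ_V(s,a)-\alpha\big\},\\
TV(s)&=\max\big\{\underline TV(s),\ \min\{V^\theta(s),\overline TV(s)\}\big\}.
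\end{align*}
Thus $TV(s)$ is the point of $[\underline TV(s),\overline TV(s)]$ nearest to $V^\theta(s)$. Maxima and minima preserve Lipschitz constants, so $T$ is a $\gamma$-contraction in the supremum norm. Let $V$ be its fixed point.

Since $V^\theta(s)$ lies between $\min_aQ^\theta(s,a)$ and $\max_aQ^\theta(s,a)$, we have $\|TV^\theta-V^\theta\|_\infty\le\alpha$. Therefore
\begin{equation}\label{close}
\|V-V^\theta\|_\infty\le D\alpha,\qquad\|Q_V-Q^\theta\|_\infty\le D\alpha .
\end{equation}
Moreover, $\min_aQ_V\le\underline TV\le V\le\overline TV\le\max_aQ_V$. By Fact~\ref{polytope}, $V=V^{\pi_1}$ for some stationary $\pi_1$.

\emph{Step 2: $V'=V+\eta F_j$ is also a value function.} Fix $s$. We show that $V'(s)\le\max_aQ_{V'}(s,a)$.

If $V(s)\le\max_aQ_V(s,a)-\alpha$, this holds because passing from $V$ to $V'$ moves each side by at most $\alpha/2$.

Otherwise, $V(s)\le\overline TV(s)$ forces
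\[
\max_aQ_V(s,a)-\alpha<V(s)\le Q_V(s,\theta_0).
\]
Together with \eqref{close}, this gives
\[
f(s)\le\max_aQ^\theta(s,a)-Q^\theta(s,\theta_0)<\alpha+2D\alpha\le\varrho_j .
\]
Hence $f_j(s)\le0$. By \eqref{Fj},
\[
V'(s)-Q_{V'}(s,\theta_0)=V(s)-Q_V(s,\theta_0)+\eta f_j(s)\le0,
\]
which proves the claim.

The same argument with all signs reversed gives $V'(s)\ge\min_aQ_{V'}(s,a)$. So $V'=V^{\pi_2}$ for some stationary $\pi_2$.

\emph{Step 3: linearity.} We have $Q^{\pi_2}-Q^{\pi_1}=\eta\gamma PF_j$. Let $v_j=(w^{\pi_2}-w^{\pi_1})/\eta$. Assumption~\ref{transfer}(b) gives $\|v_j\|\le24D^2W$ and
\[
\big|\gamma PF_j(s,a)-\gamma PF_j(s,\theta_0)-\langle v_j,\psi(s,a)\rangle\big|\le24D^2b .
\]
In particular, $\|v_j\|_\psi\le4\varrho_jD+24D^2$. By \eqref{Fj}, the first two terms in the display equal $\gamma PF_j(s,a)-F_j(s)+f_j(s)$. Their expected discounted sum under $\pi_\vartheta$ telescopes, and we obtain
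\[
\Big|\E_\vartheta\sum_{t\ge0}\gamma^tf_j(s_t)-\big\langle(F_j(\rho),v_j),\,x(\vartheta)\big\rangle\Big|\le24D^3b .
\]
Take $v=u-\sum_j(F_j(\rho),v_j)$, which does not depend on $\vartheta$. By \eqref{reduce}, the total error is at most $Db+24JD^3b+2^{1-J}D^2$. Finally,
\[
\|v\|\le D+W+4D^2+24JD^2W\le30JD^2W,\qquad\|v\|_\psi\le3D+8D^2+24JD^2\le35JD^2 .
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{count}}\label{pcount}
We use the standard determinant argument \cite{abbasi}. Start from $S=\lambda I$ in dimension $p$, and add $M$ matrices $aa^\top$ one at a time. Suppose that each $a$ has $\|a\|_{S^{-1}}>1$ when it is added, and that $\|a\|\le G'$ with $G'^2\ge\lambda$. Each addition at least doubles $\det S$. Comparing the determinant with the trace gives $2^{y}\le(1+y)G'^2/\lambda$ for $y=M/p$. Since $1+y\le2^{1+y/2}$, it follows that
\begin{equation}\label{det}
M\le2p\log_2(2G'^2/\lambda).
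\end{equation}
All vectors $x_k$ and $z_k(\theta)$ have norm at most $G$. So \eqref{det} gives $|\I|\le K_1$.

Round $0$ is added to $\I$, because $\|x_0\|_{X^{-1}}\ge\lambda^{-1/2}>1$. Consider a later round $k$ that adds a vector to $\Q$, and take all matrices before the update. From the definition of $c_j$,
\[
x_k-\sum_jc_jx_j=\lambda X^{-1}x_k,\qquad\sum_jc_j^2+\lambda\|X^{-1}x_k\|^2=\|x_k\|_{X^{-1}}^2\le1 .
\]
Consequently,
\begin{equation}\label{coef}
\sum_jc_j^2\le1,\qquad\sum_j|c_j|\le\sqrt{K_1},\qquad\Big\|x_k-\sum_jc_jx_j\Big\|\le\sqrt\lambda .
\end{equation}
The algorithm did not stop at $\theta_k$, so $\|e_0\|_{\Sigma^{-1}}>2$ for $\Sigma=\Sigma(\theta_k)$. We have $\Sigma\succeq N$ and $\Sigma\succeq\sum_jz_j(\theta_k)z_j(\theta_k)^\top$. Therefore
\[
2<\|e_0\|_{\Sigma^{-1}}\le\Big\|\sum_jc_jz_j(\theta_k)\Big\|_{\Sigma^{-1}}+\|q_k\|_{\Sigma^{-1}}\le1+\|q_k\|_{N^{-1}} .
\]
Thus $\|q_k\|_{N^{-1}}>1$. Since also $\|q_k\|\le2\sqrt{K_1}\,G$, inequality \eqref{det} gives $|\Q|\le K_2$.\qed

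\subsection{Proof of Proposition~\ref{conf}}\label{pconf}
\emph{Step 1: concentration.} Let $\Delta=\sqrt{\iota/n}$. Both $\gamma^H$ and $2^{-J}$ are at most $1/n\le\Delta$. We claim that with probability at least $1-\delta$, for all rounds $k$, all $i$, all $\theta\in\B$ and all $w\in\R^d$,
\begin{equation}\label{conc}
|y_{k,i}-V_i^{\theta_k}(\rho)|\le3D\Delta,\qquad|\langle w,\hat\Psi_k(\theta)-\Psi(\theta_k,\theta)\rangle|\le6D\Delta\,\|w\|_\psi .
\end{equation}
Condition on the history before round $k$. If $\|w\|_\psi\le1$, the contribution of one trajectory to $\langle w,\hat\Psi_k(\theta)\rangle$ lies in $[-D,D]$ and is $DM_g$-Lipschitz in $\theta$.

Take a $1/(M_g\sqrt n)$-net of $\B$ with at most $(1+2RM_g\sqrt n)^d$ points. Take a $\frac12$-net of the unit ball of $\|\cdot\|_\psi$, modulo its kernel, with at most $5^d$ points. Apply Hoeffding's inequality to each pair of net points and to each of the $m+1$ returns. Each deviation exceeds $\sqrt2D\Delta$ with probability at most $2e^{-\iota}$. By the choice of $\iota$, the total failure probability is at most $\delta/K$.

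Passing from the second net to the unit ball costs a factor $2$. Passing from the first net to $\B$ adds $2D/\sqrt n$, and truncation adds $D\gamma^H$. This gives \eqref{conc} for round $k$. There are at most $K$ rounds by Lemma~\ref{count}, so the claim follows. We assume \eqref{conc} from now on.

\emph{Step 2: the empirical equations.} Fix $i$ and $\theta\in\B$, and let $u=u_i^\theta$. Part 1 of Proposition~\ref{structure} gives, for every round $k$,
\begin{equation}\label{P1}
|y_{k,i}-\langle u,z_k(\theta)\rangle|\le3D\Delta+2Db+36D^2\Delta\le\zeta .
\end{equation}
For $\theta'\in\B$, part 2 gives a vector $v$ with $\sqrt\lambda\|v\|\le\zeta$ such that, for every round $k$,
\begin{equation}\label{P2}
|\langle u,z_k(\theta')\rangle-\langle v,x_k\rangle|\le36D^2\Delta+25JD^3b+2D^2\Delta+210JD^3\Delta\le\zeta .
\end{equation}

\emph{Step 3: the stored vectors.} Let $q_k\in\Q$. Since $z_k(\theta_k)=e_0$, we have $q_k=z_k(\theta_k)-\sum_jc_jz_j(\theta_k)$. Apply \eqref{P2} with $\theta'=\theta_k$, and then use \eqref{coef} and $K_1\ge4$:
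\begin{equation}\label{null}
|\langle u,q_k\rangle|\le\Big|\Big\langle v,x_k-\sum_jc_jx_j\Big\rangle\Big|+\zeta\Big(1+\sum_j|c_j|\Big)\le\zeta\big(2+\sqrt{K_1}\big)\le2\zeta\sqrt{K_1}.
\end{equation}

\emph{Step 4: least squares.} Let $Z$ be the matrix whose rows are the $z_j(\theta)$ for $j\in\I$, the vectors of $\Q$, and the rows of $\sqrt\lambda I$. Let $Y$ have entries $y_{j,i}$ on the first group of rows and $0$ elsewhere. Then $\Sigma(\theta)=Z^\top Z$ and
\[
\hat V_i(\theta)-V_i^\theta(\rho)=e_0^\top\Sigma(\theta)^{-1}Z^\top(Y-Zu).
\]
By \eqref{P1}, \eqref{null} and $\sqrt\lambda\|u\|\le\zeta$, we have $\|Y-Zu\|^2\le\zeta^2(K_1+4K_1K_2+1)\le\beta^2$. The Cauchy--Schwarz inequality now gives \eqref{band}.

By \eqref{band} and Assumption~\ref{slater}, every point of $\hat\Theta$ is feasible. The algorithm runs and returns only such points.\qed

\subsection{Proof of Lemma~\ref{path}}\label{ppath}
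Let $\kappa=\nu/D\le1$ and $g_i(\theta)=V_i^\theta(\rho)-\kappa\gap(\theta)$ for $i\in[m]$. Then $g_i(\theta_0)\ge0$. With $\tau'=\tau/\ln(2m)$, define
\[
\Phi=-\tau'\ln\sum_{i\in[m]}e^{-g_i/\tau'},\qquad p_i=\frac{e^{-g_i/\tau'}}{\sum_le^{-g_l/\tau'}} .
\]
The difference $\sum_ip_ig_i-\Phi$ equals $\tau'$ times the entropy of $p$. Hence
\begin{equation}\label{soft}
\Phi\le\min_ig_i\le\sum_ip_ig_i\le\Phi+\tau ,
\end{equation}
and $\Phi(\theta_0)\ge-\tau$. Under Assumption~\ref{smooth}, each $V_i^\theta(\rho)$ has a bounded and Lipschitz gradient \cite{yuan,ni}. The same is therefore true of $\Phi$.

Start at $\theta_0$. While $\gap(\theta)>\tau$, choose weights $a=(a_0,\dots,a_m)$ by
\[
a=\begin{cases}(1,0,\dots,0)&\text{if }\Phi(\theta)\ge-2\tau\quad\text{(a reward step)},\\(\kappa,p_1,\dots,p_m)&\text{otherwise}\quad\text{(a constraint step)}.\end{cases}
\]
Move to $\theta+hw$, where $w=\sum_ia_iw_i$ and the $w_i$ come from Assumption~\ref{transfer}(a) at $\theta$. We are free to take the step size $h>0$ as small as we like. Note that $\|w\|\le2W$. With $\hat A=\langle w,\nabla\log\pi_\theta\rangle$, we have $\sum_ia_iA_i^\theta=\hat A+\xi$ for some function $\xi$ with $|\xi|\le2b$.

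\emph{The number of steps.} Both kinds of step satisfy
\[
\sum_{i=0}^ma_i\big(V_i^{\pi^*}(\rho)-V_i^\theta(\rho)\big)>\tau .
\]
For a reward step, the left side is $\gap(\theta)$. For a constraint step, it equals $\sum_{i\in[m]}p_i(V_i^{\pi^*}(\rho)-g_i)$. By the feasibility of $\pi^*$ and \eqref{soft}, this is at least $-\Phi-\tau>\tau$.

By \eqref{pdl}, it follows that $\E_{d^{\pi^*}}[\hat A]\ge\tau/D-2b\ge\tau/(2D)$. The potential $\E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*\|\pi_\theta)$ is nonnegative and initially at most $\Lambda$. For small $h$, each step lowers it by at least
\[
\frac{h\tau}{2D}-2M_hW^2h^2\ge\frac{h\tau}{4D}.
\]
So the process reaches $\gap\le\tau$ after $S$ steps, where $Sh\le4D\Lambda/\tau$. The polygon through the iterates has length at most $2WSh\le8DW\Lambda/\tau$.

\emph{The constraints.} In a constraint step, $\nabla\Phi=\sum_ia_i\nabla V_i^\theta(\rho)$. By the policy gradient theorem,
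\[
\langle\nabla\Phi,w\rangle=D\,\E_{d^\theta}[(\hat A+\xi)\hat A]\ge-\frac D4\,\E_{d^\theta}[\xi^2]\ge-Db^2 .
\]
Hence any run of consecutive constraint steps lowers $\Phi$ by at most
\[
ShDb^2+O(Sh^2)\le\frac{4D^2\Lambda b^2}{\tau}+O(h)\le\tau+O(h).
\]
A reward step starts at $\Phi\ge-2\tau$ and changes $\Phi$ by $O(h)$. The constants in $O(h)$ do not depend on $h$. For small $h$, we therefore have $\Phi\ge-3\tau-O(h)\ge-4\tau$ on the whole polygon. By \eqref{soft}, this gives \eqref{cone}.\qed

\subsection{Proofs of Theorem~\ref{main} and Corollary~\ref{qpi}}\label{pmain}
\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{count} bounds the number of policies, and Proposition~\ref{conf} gives part 1. For part 2, we work on the event \eqref{band}. If $2\beta>\nu$, the claimed bound exceeds $D$ and there is nothing to prove. So let $2\beta\le\nu$.

Put $\kappa=\nu/D\le1$ and $\tau=n^{-1/2}+4Db\sqrt\Lambda$. The path of Lemma~\ref{path} then lies in $\B$. Take the estimates after the last round, and define the continuous function
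\[
\underline V(\theta)=\min_{i\in[m]}\hat V_i(\theta)-\omega(\theta).
\]
By \eqref{band}, $\min_{i\in[m]}V_i^\theta(\rho)\le\underline V(\theta)+2\omega(\theta)$. Since $0\in\I$ and $z_0(\theta_0)=e_0$, we have $\omega(\theta_0)\le\beta$. Hence $\underline V(\theta_0)\ge\nu-2\beta\ge0$.

We claim that some $\bar\theta\in\hat\Theta$ satisfies
\[
\kappa\gap(\bar\theta)\le2\omega(\bar\theta)+4\tau .
\]
If $\underline V\ge0$ at the end of the path, take that endpoint. Otherwise, the intermediate value theorem gives a point $\bar\theta$ of the path with $\underline V(\bar\theta)=0$. This point is certified, and \eqref{cone} gives
\[
\kappa\gap(\bar\theta)-4\tau\le\min_{i\in[m]}V_i^{\bar\theta}(\rho)\le2\omega(\bar\theta).
\]

The claim, \eqref{band} and the choice made in line~\ref{line} now yield
\[
V_0^{\pi^*}(\rho)-\frac{4\tau}{\kappa}\le\hat V_0(\bar\theta)+\frac{3\omega(\bar\theta)}{\kappa}\le\hat V_0(\theta_{\rm out})+\frac{3\omega(\theta_{\rm out})}{\kappa}\le V_0^{\theta_{\rm out}}(\rho)+\frac{4\omega(\theta_{\rm out})}{\kappa}.
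\]
Since $\omega(\theta_{\rm out})\le2\beta$, part 2 follows. Finally, $\beta=\tO(dD^3(\sqrt{d/n}+b))$, so a batch size $n=\tO(d^3D^8\nu^{-2}\varepsilon^{-2})$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{qpi}]
At every state, mix the known policy with the uniform distribution, giving the latter weight $\nu/(4D^2)$. Call the result $\pi_0$. Advantages are bounded by $2D$, so by \eqref{pdl} the policy $\pi_0$ has margin $\nu/2$.

Let $\pi_\theta(a|s)\propto\pi_0(a|s)e^{\langle\theta,\phi(s,a)\rangle}$ and $\theta_0=0$. Assumption~\ref{slater} holds with $\Lambda=\ln(4D^2|\A|/\nu)$. Since $\nabla\log\pi_\theta(a|s)=\phi(s,a)-\phi(s,\theta)$, Assumption~\ref{smooth} holds with $M_g=2$ and $M_h=1$. Subtracting a mean over actions at most doubles the error $b/2$, which gives both parts of Assumption~\ref{transfer}. Now apply Theorem~\ref{main}.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{plower}
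\subsection{The construction}
Let $\A=\{-1,0,1\}$, identified with $\mathbb Z_3$. Let $\mu=1/(80L)$, and let $U$ be a large integer chosen below. The states are an initial state $o$, an absorbing state $\bot$, and the triples $(t,u,y)\in[L-1]\times[U]\times\mathbb Z_3$. A member of the family is specified by a sign $\sigma\in\{-1,1\}$ and a table $h:[L-1]\times[U]\to\mathbb Z_3$.

The state $(t,u,y)$ has \emph{level} $t$ and \emph{lane} $y-h(t,u)$. To enter lane $c$ at level $t$ means to move to $(t,u,c+h(t,u))$, with $u$ uniform on $[U]$. The transitions are as follows.
\begin{itemize}
\item At $o$, action $c$ enters lane $c$ at level $1$.
\item In lane $c$ at level $t<L-1$, action $c$ enters lane $c$ at level $t+1$. At level $L-1$, it \emph{completes} the lane and leads to $\bot$.
\item In lane $c$, any other action is a \emph{crash} and leads to $\bot$. Completing lane $-\sigma$ is also a crash.
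\end{itemize}
The reward is $r_0(s,a)=|a|$. The utility $r_1$ equals $2\nu$ at $o$, equals $-20\nu\gamma^{-t}$ at a crash at level $t$, and is zero otherwise. Thus $|r_1|\le200\nu\le1$. The other utilities are $r_{3+c}(s,a)=\mathbf 1\{a=c\}-\mu$ for $c\in\{-1,0,1\}$.

Let $P_c$ be the probability that a policy completes lane $c$. It does not depend on $\sigma$, and
\begin{equation}\label{V1}
V_1^\pi(\rho)=20\nu\,(P_0+P_\sigma-0.9).
\end{equation}
The policy class ignores the state: $\pi_\theta(a|s)=p_a\propto e^{\theta_a}$. For these policies, $P_c=p_c^L$ and $V_{3+c}^\theta(\rho)=D(p_c-\mu)$.

\begin{fact}\label{commit}
Suppose that a feasible policy satisfies $\sum_cP_c^{1/L}\le1+\frac1{100L}$. Then $P_c\ge0.79$ for some $c\in\{0,\sigma\}$, and the other two lanes are completed with total probability at most $(4L)^{-L}$.
\end{fact}
\begin{proof}
Let $P_c=\max\{P_0,P_\sigma\}$. By \eqref{V1},
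\[
0.9\le P_c^{1-1/L}\big(P_0^{1/L}+P_\sigma^{1/L}\big)\le1.01\sqrt{P_c}.
\]
So $P_c\ge0.79$, and $P_c^{1/L}\ge1-0.24/L$. The $L$-th roots of the other two probabilities therefore sum to at most $1/(4L)$.
\end{proof}

\subsection{Proof of parts 1 and 2}
\emph{Safe start and optimality.} Assumption~\ref{smooth} holds with $M_g=\sqrt2$ and $M_h=1$. Let $p^{(c)}$ put mass $2\mu$ on each action other than $c$. We have $(1-4\mu)^L\ge0.95$ and $D\mu\ge L\mu/\ln10\ge\nu$. Hence $p^{(0)}$ and $p^{(\sigma)}$ satisfy every constraint with margin $\nu$. Let $\theta_0$ correspond to $p^{(0)}$, and take $\Lambda=\ln(40L)$.

The constraint on $r_3$ implies $V_0^\pi(\rho)\le D(1-\mu)$ for every feasible policy. The feasible policy with $p_0=p_{-\sigma}=\mu$ attains this bound.

\emph{Fisher matrix.} The Fisher matrix is $\operatorname{diag}(p)-pp^\top$, and it annihilates the all-ones vector. For feasible $\theta$ and any $v$ orthogonal to that vector, its quadratic form is $\min_{x\in\R}\sum_ap_a(v_a-x)^2\ge\mu\|v\|^2$.

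\emph{Extended MFCQ.} Let $\theta$ be feasible, and take $c$ from Fact~\ref{commit}. Set $v_a=p^{(c)}_a/p_a-1\in[-1,1]$. The derivative of $p$ along $v$ is $p^{(c)}-p$. The last three constraints are affine in $p$. So any of them with value at most $\nu/2$ has derivative at least $\nu/2$.

If $V_1^\theta(\rho)\le\nu/2$, then $p_c^L\le0.925$, and so $L(p_c^{(c)}-p_c)\ge0.025$. The derivative of $V_1^\theta(\rho)$ along $v$ is then at least
\[
20\nu\big(0.79\cdot0.025-L(4L)^{-L}\big)\ge0.36\,\nu .
\]
Dividing by $\|v\|\le\sqrt3$ leaves all of these derivatives above $\nu/5$.

\emph{Transfer error.} For $i\ne1$, the function $r_i$ depends only on the action. Hence $A_i^\theta(s,a)=r_i(a)-\sum_{a'}p_{a'}r_i(a')$, which the scores represent exactly. For $i=1$, at most one crash occurs, so $|A_1^\theta|\le200\nu$. The least squares fit is the conditional mean of $A_1^\theta$ given the action, which obeys the same bound. The error is therefore at most $400\nu$ everywhere. This proves part 1.

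\emph{Part 2.} Always playing $1$ completes lane $1$. This reveals $\sigma$, and hence an optimal policy. Now run that policy with probability $1/20$, and $\pi_{\theta_0}$ otherwise. The crash probability is at most $0.1$, and every action has probability at least $1.9\mu$ at each step. So this mixture is feasible, and it reveals $\sigma$ with probability at least $1/20$ per trajectory.

\subsection{Proof of part 3}
Let $n=\lfloor(4L)^L/10\rfloor$. Draw $\sigma$ and the entries of $h$ independently and uniformly. Consider an auxiliary environment with the same table, in which completing a lane is never a crash. Run the learner in both environments with the same randomness. The two runs agree until some trajectory completes lane $1$ or $-1$. The auxiliary run and $h$ are jointly independent of $\sigma$.

Let $\pi_1,\pi_2,\dots$ be the policies of the auxiliary run, ending with the output. There are at most $n+1$ of them.

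\emph{Step 1: the learner cannot tell the lanes apart.} A state of level $t$ is visited only at time $t$. So for a Markov policy $\pi$ we have $P_c=\prod_{t=0}^{L-1}q_t(c)$, where
\[
q_0(c)=\pi(c\,|\,o),\qquad q_t(c)=\frac1U\sum_{u\in[U]}\pi\big(c\,|\,(t,u,c+h(t,u))\big)\quad(t\ge1).
\]
By the inequality of arithmetic and geometric means,
\[
\sum_cP_c^{1/L}\le\frac1L\sum_{t=0}^{L-1}\sum_cq_t(c).
\]
Condition on the history at the moment when $\pi=\pi_k$ is chosen. At each level, at most $n$ values of $u$ have been visited. The remaining entries of $h$ are still independent and uniform. For each of them, the variable $\sum_c\pi(c\,|\,(t,u,c+h(t,u)))$ lies in $[0,3]$ and has mean $1$.

Let $\eta=1/(100L)$ and $U\ge6n/\eta$. The visited entries contribute at most $\eta/2$ to $\sum_cq_t(c)$. Hoeffding's inequality therefore gives
\[
\mathbb P\Big(\sum_cq_t(c)>1+\eta\Big)\le e^{-U\eta^2/18}.
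\]
Choose $U$ so large that also $(n+1)L\,e^{-U\eta^2/18}\le1/20$. Outside an event $E_1$ of probability at most $1/20$, every $\pi_k$ then satisfies the inequality assumed in Fact~\ref{commit}.

\emph{Step 2: the learner must guess.} Call a policy \emph{cautious} if $P_0\ge0.79$ and $P_1+P_{-1}\le(4L)^{-L}$. Let $E_2$ be the event that, in the auxiliary run, a trajectory of a cautious policy completes lane $1$ or $-1$. Then $\mathbb P(E_2)\le n(4L)^{-L}\le1/10$.

Let $E_3$ be the event that some $\pi_k$ is not cautious, and the first such policy has $P_\sigma\ge0.79$. At most one sign can satisfy this inequality, and the policy and $h$ are jointly independent of $\sigma$. Hence $\mathbb P(E_3)\le1/2$.

Suppose that none of $E_1,E_2,E_3$ occurs. There are two cases.
\begin{itemize}
\item If some $\pi_k$ is not cautious, the two runs agree up to the choice of the first such policy. By Fact~\ref{commit}, that policy is infeasible.
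\item If all $\pi_k$ are cautious, the runs agree throughout. The output plays $0$ during the first $L$ steps with probability at least $0.79$. Its value is at most $D\big(1-0.79(1-\gamma^L)\big)<0.29D$, while the optimum is $D(1-\mu)>0.99D$.
\end{itemize}
The learner therefore fails with probability at least $1-\frac1{20}-\frac1{10}-\frac12>\frac13$, averaged over $(\sigma,h)$. Some member of the family has at least this failure probability.\qed

\end{document}
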